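# Global Behavioral Feedback Makes SIR Epidemics on Lattice-Like Networks Spread with the Flory Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the network behavioral-feedback SIR model on infinite networks with a symmetric stochastic contact matrix and the large-scale geometry of a space of dimension $d>1$, such as lattices with disordered weights. Suppose that contacts decrease with the total prevalence, strongly enough to stop its growth. We prove that a small localized outbreak then converges to a plateau and spreads sublinearly. For $d<4$, at every large time $t$ all but a stretched-exponentially small fraction of the infected are at distance of order $t^{3/(d+2)}$ from the source, and the final number of cases within distance $r$ has order $r^{(d+2)/3}$. These are the Flory exponents of polymer physics. For $d\ge4$ the corresponding orders are $t^{1/2}$ and $r^2$. The same laws hold for every common contact rate that stays between two positive constants and keeps the prevalence bounded and, on time average, away from zero. In contrast, the same response applied to local prevalence gives a linear spread and a positive density of cases.

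## 1 Introduction

The SIR model of Kermack and McKendrick (1927) describes a well-mixed population whose behavior does not change. Each of these two simplifications has been removed in a separate line of work.

In spatial models with a constant contact rate, a supercritical outbreak advances at constant speed and infects a positive fraction of every region it crosses (Aronson 1977, Diekmann 1979; see Besse and Faye 2021 for graphs). Traveling fronts also occur when the transmission rate depends on the local prevalence (Khain and Sukumar 2026). A constant rate of advance is built into reduced models of epidemics on networks of districts (Aronna et al. 2026).

In behavioral models of a single population, the contact rate decreases with the prevalence (Capasso and Serio 1978). A strong response replaces the peak by a long plateau with reproduction number close to one (Franco 2020, Weitz et al. 2020). The optimal policy under a capacity constraint also produces a plateau (Miclo et al. 2022, Alutto et al. 2025b).

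Alutto et al. (2025a) combined the two features in the network behavioral-feedback SIR (NBF-SIR) model, whose interaction matrix $A(x,y)$ depends on the epidemic state. They consider both local and non-local feedback. Their stability criterion involves only $A(x,\mathbf 0)$, so it does not depend on which prevalence people react to. For a class of rank-1 matrices with local feedback they prove that an aggregate infection curve is unimodal, extending Alutto et al. (2024). They note that rank 1 may be unsuitable for geographical areas, and leave the transient behavior at higher rank open. Spatial models with behavior have been simulated (Bisin and Moro 2022), but we know of no theorem giving the rate of spread of an epidemic held on a plateau by a nationwide response.

This paper determines that rate, and makes three contributions. We work on infinite networks of dimension $d>1$ with a symmetric stochastic contact matrix (Assumption 1), and with a localized initial outbreak.

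First, we show that, when all nodes share a contact rate bounded between positive constants, the aggregate infection curve determines the geographic scale of the epidemic. If $d<4$ and the prevalence has order $t^\kappa$, with $0\le\kappa<d-1$, then the infected occupy an annulus whose inner and outer radii both have order $t^{(3+\kappa)/(d+2)}$ (Theorem 1). On a plateau in the plane the radius is $t^{3/4}$, and the average final attack rate within distance $r$ is of order $r^{-2/3}$. For $d\ge4$ a plateau spreads diffusively, with no logarithmic correction at $d=4$ (Theorem 2).

Second, we close the feedback loop. Under a decreasing response to the total prevalence that is strong enough to stop its growth, a small outbreak converges to a plateau, so these laws apply. The reproduction number of the limit state equals that of the fully susceptible network (Theorem 3).

Third, we show that the effect comes from the non-local character of the feedback. The corresponding local model has the same matrix $A(x,\mathbf 0)$ and obeys the classical linear law (Proposition 2).

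The exponent $3/(d+2)$ is Flory's prediction for the size of a self-repelling polymer (Flory 1949, de Gennes 1979). For $d=3$, our attack rate $r^{-4/3}$ is the density found by the non-rigorous self-consistent field argument of Edwards (1965). Here the depletion of susceptibles acts as the repulsive field; we make no claim about polymers. Our proofs adapt the logarithmic estimates of Nash (1958) and Moser (1964) and the weighted estimate of Davies (1993), and use two inequalities from Delmotte (1999).

Section 2 defines the model. Section 3 proves the spreading laws for a prescribed order of prevalence. Section 4 treats global and local feedback, and Section 5 concludes.

### 1.1 Notation

For a vector $x$, $[x]$ is the diagonal matrix with diagonal $x$. Inequalities and scalar functions act entry by entry. We write $\langle\cdot,\cdot\rangle$ for the scalar product and $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ for the usual norms. Positive constants $c,C$ may change from line to line. They may depend on the data of the model, but not on times, nodes or radii. We write $f\asymp g$ if $cg\le f\le Cg$.

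## 2 Model definition

The nodes are countably many subpopulations of equal size. Their contacts are described by a symmetric stochastic matrix $P$, whose diagonal accounts for contacts inside a node. Distinct nodes $j,k$ are linked if $P_{jk}>0$, and $\sum_{j\sim k}$ denotes a sum over links. Let $B(i,r)$ be the closed ball for the graph distance.

**Assumption 1.** The graph is infinite and connected, and $P_{jk}\ge c$ on links. There is $d>1$ such that, for all nodes $i$ and all $r\ge1$:

- (V) $|B(i,r)|\asymp r^d$;
- (P) for every vector $f$, with mean $\bar f$ on $B(i,r)$,
$$\sum_{j\in B(i,r)}(f_j-\bar f)^2\le Cr^2\sum_{j\sim k\text{ in }B(i,2r)}(f_j-f_k)^2;$$
- (I) every finite set $S$ has at least $c|S|^{1-1/d}$ neighbors outside $S$.

These are the standard volume, Poincaré and isoperimetric conditions (Barlow 2017). They hold on $\mathbb Z^d$, $d\ge2$, whenever links have bounded length and include all nearest neighbors. The weights need not be periodic. Note that $P_{jk}\ge c$ makes the degrees bounded.

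The fractions $x_i,y_i$ of susceptible and infected individuals obey
$$\dot x=-a(t)[x]Py,\qquad \dot y=a(t)[x]Py-\gamma y. \tag{1}$$
Here $\gamma>0$, and the contact rate $a$ is measurable and lies between two positive constants. Throughout, $y(0)$ is nonzero, finitely supported and has entries in $[0,1)$, and $x(0)=\mathbf 1-y(0)$. We fix a node $o$ with $y_o(0)>0$ and put $|i|=\operatorname{dist}(o,i)$. Define
$$Y=\|y\|_1,\qquad p=\frac yY,\qquad x^*=\lim_{t\to\infty}x(t),\qquad Z(r)=\sum_{|i|\le r}(1-x_i^*).$$
Thus $Y$ is the total prevalence, $p$ is the spatial distribution of the infected, and $Z(r)$ is the final number of cases within distance $r$.

**Example 1 (global feedback).** Let $\beta:[0,\infty)\to(0,\infty)$ be $C^1$, with $\beta'<0$ and $\beta(Y^*)=\gamma$ for some $Y^*\ge Y(0)$. Consider the NBF-SIR model with
$$A(x,y)=\beta(Y)P. \tag{2}$$
A standard choice is $\beta(Y)=\beta_0/(1+\alpha Y)$. Since $\dot Y\le(\beta(Y)-\gamma)Y$, we have $Y\le Y^*$ at all times. Hence this model is an instance of (1), with $a=\beta(Y)\in[\gamma,\beta(0)]$.

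In the proofs we use the time $s=\int_0^ta$, and a prime denotes $d/ds$. Since $ds/dt\asymp1$, the hypotheses and conclusions of our theorems are the same in either time, up to constants. Define $w=-\log x$, and let
$$u'=([x]P-I)u,\qquad u(0)=p(0),\qquad \Lambda=-\log\|u\|_1. \tag{3}$$
The function $\Lambda$ is the logarithmic growth lost through depletion of susceptibles. Let $H_\sigma=e^{\sigma(P-I)}$. This is the transition matrix of a walk $\xi$ that jumps according to $P$ at the times $\tau_1<\tau_2<\dots$ of a unit Poisson process.

**Proposition 1.** *Under Assumption 1, system (1) has a unique global solution with $\mathbf 1-x$ and $y$ in $\ell^1$, and $u(s)>\mathbf 0$ for $s>0$. For $0\le s\le T$:*

*(i) $w'=Py$, and $0\le w_i\le W$ for a constant $W$. In particular, $1-x_i\asymp w_i$ and $\|w(s)\|_1=\|w(0)\|_1+\int_0^sY$.*

*(ii) $p=e^\Lambda u$, $\ \delta:=\Lambda'=\langle\mathbf 1-x,Pp\rangle\ge0$, and $(\log Y)'=1-\gamma/a-\delta$ almost everywhere.*

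*(iii) $\|w(T)-w(s)\|_2^2\le C\,(\Lambda(T)-\Lambda(s))\max_{[s,T]}Y$.*

*(iv) For $0<\mu\le1$ and $r\ge0$,*
$$\sum_{|i|>r}p_i(s)\le C\mu^{-d}\exp\big(\Lambda(s)+\mu^2s-\mu r/2\big).$$

*(v) The propagator of (3) is nonnegative and nondecreasing in $x$. If $\xi(0)$ has law $p(s)$, then*
$$e^{\Lambda(s)-\Lambda(T)}=\mathbb E\exp\Big(-\sum_{\tau_k\le T-s}w_{\xi(\tau_k)}(s+\tau_k)\Big), \tag{4}$$
$$\Lambda(T)-\Lambda(s)\le\int_0^{T-s}\langle w(T),H_\sigma Pp(s)\rangle\,d\sigma. \tag{5}$$

**Proof.** See Appendix A. ∎

For a node $i$ and an integer $r\ge1$, let $q^{i,r}$ be the probability vector with $q^{i,r}_j$ proportional to $(r-\operatorname{dist}(i,j))_+^2$. By (V) the normalizing constant has order $r^{d+2}$, so $q=q^{i,r}$ satisfies
$$\|q\|_\infty\le Cr^{-d},\qquad \sum_{j\sim k}(\sqrt{q_j}-\sqrt{q_k})^2\le Cr^{-2}. \tag{6}$$
We quote two consequences of (V) and (P) from Delmotte (1999). The first is the weighted Poincaré inequality: for $q=q^{i,r}$ and every $f$,
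$$\sum_jq_j(f_j-\langle q,f\rangle)^2\le Cr^2\sum_{j\sim k}\min(q_j,q_k)(f_j-f_k)^2. \tag{7}$$
The second is a weak form of the Gaussian upper bound:
$$H_\sigma(i,j)\le C\sigma^{-d/2}e^{-c\operatorname{dist}(i,j)/\sqrt\sigma},\qquad\sigma\ge1. \tag{8}$$

## 3 Spatial spread of the epidemic

In this section the mechanism that generates $a(t)$ is arbitrary. We assume only that
$$Y(t)\le Ct^\kappa,\qquad \int_0^tY\ge ct^{1+\kappa},\qquad t\ge1. \tag{9}$$
The case $\kappa=0$ covers plateaus, and also recurrent waves with bounded height and positive time average.

**Theorem 1.** *Consider model (1) under Assumption 1 with $1<d<4$. Let (9) hold with $0\le\kappa<d-1$, and put*
$$\nu=\frac{3+\kappa}{d+2}\in\Big(\frac12,1\Big).$$
*Then:*

*(i) there are $c_1,C_1,c>0$ such that, for all large $t$,*
$$\sum_{c_1t^\nu\le|i|\le C_1t^\nu}p_i(t)\ge1-\exp(-ct^{2\nu-1});$$

*(ii) $Z(r)\asymp r^{(1+\kappa)/\nu}$ for $r\ge1$.*

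**Theorem 2.** *Consider model (1) under Assumption 1 with $d\ge4$, and let (9) hold with $\kappa=0$. Then, for $t,r\ge1$,*
$$\|p(t)\|_\infty\le Ct^{-d/2},\qquad \sum_ip_i(t)e^{c|i|/\sqrt t}\le C,\qquad Z(r)\asymp r^2.$$

**Remark 1.** The exponent can be guessed as follows. Spreading $t^{1+\kappa}$ cases over a ball of radius $R$ gives an attack rate $t^{1+\kappa}R^{-d}$. A barely supercritical front moves at a speed of the order of the square root of its attack rate. Equating this speed with $R/t$ gives $R=t^\nu$. The proof does not use this heuristic, and does not assume that a front exists.

### 3.1 Proof of Theorem 1

Put
$$R(s)=s^\nu,\qquad F(s)=s^{2\nu-1}=\frac{R(s)^2}{s}=\frac{s^{2+\kappa}}{R(s)^d}.$$
We first show that $\Lambda\asymp F$, which gives the outer radius. We then bound the increments of $\Lambda$ over short intervals. This prevents the epidemic from restarting behind its front, and gives the inner radius.

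Let $f=\log(u/\sqrt x)$ and $m(s;i,r)=\langle q^{i,r},f(s)\rangle$. Then
$$m(s;i,1)=f_i(s),\qquad 0\le f_i-\log u_i\le W/2,\qquad m(s;i,r)\le W/2-\Lambda(s). \tag{10}$$
A *step* is a move from a pair $(i,r)$ to a pair $(i',r')$ with $\operatorname{dist}(i,i')\le r$ and $r/2\le r'\le2r$.

**Lemma 1.** *For every step and all $s,\sigma>0$,*
$$m(s+\sigma;i',r')\ge m(s;i,r)-C\Big(\frac{r^2}\sigma+\frac\sigma{r^2}+r^{-d}\int_s^{s+\sigma}\sum_{j\in B(i,5r)}w_j(\tau)\,d\tau\Big).$$

**Proof.** Put $c_{jk}=\sqrt{x_jx_k}\,P_{jk}$. These weights are symmetric, at most one, and bounded below on links. Since $w'\ge\mathbf 0$ and $1-\sqrt{x_jx_k}\le(w_j+w_k)/2$, equation (3) gives
$$f_j'\ge\sum_kc_{jk}(e^{f_k-f_j}-1)-\tfrac12(w+Pw)_j.$$
For $g,h>0$ and real $\omega$,
$$g^2(e^\omega-1)+h^2(e^{-\omega}-1)=4gh\sinh^2\frac{\omega+\log(g/h)}2-(g-h)^2\ge\frac{gh\,\omega^2}2-2(g-h)^2.$$
Here we used $|\sinh z|\ge|z|$ and $gh\log^2(g/h)\le(g-h)^2$. The inequality between the outer terms extends to $g,h\ge0$. Hence every finitely supported $q\ge\mathbf 0$ satisfies
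$$\langle q,f'\rangle\ge c\sum_{j\sim k}\sqrt{q_jq_k}\,(f_j-f_k)^2-2\sum_{j\sim k}(\sqrt{q_j}-\sqrt{q_k})^2-\tfrac12\langle q,w+Pw\rangle. \tag{11}$$

Let $\bar q=q^{i,4r}$ and $b(\tau)=\sin^2(\pi(\tau-s)/\sigma)$, so that $|b'|\le2\pi\sqrt b/\sigma$. Set $q=(1-b)\hat q+b\bar q$, where $\hat q=q^{i,r}$ on the first half of $[s,s+\sigma]$ and $\hat q=q^{i',r'}$ on the second. Then $q$ is continuous in $\tau$. Let
$$E=\sum_{j\sim k}\min(\bar q_j,\bar q_k)(f_j-f_k)^2.$$
The vector $\hat q$ is supported in $B(i,3r)$, so $\hat q\le C\bar q$. By Cauchy–Schwarz and (7), $|\langle\hat q-\bar q,f\rangle|\le Cr\sqrt E$.

The first sum in (11) is at least $bE$. The second is convex in $q$, so it is at most $Cr^{-2}$ by (6). Therefore
$$\langle q,f\rangle'\ge cbE-\frac{Cr}\sigma\sqrt{bE}-Cr^{-2}-Cr^{-d}\sum_{j\in B(i,5r)}w_j.$$
The first two terms add up to at least $-Cr^2/\sigma^2$. Integrating proves the claim. ∎

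We call the subtracted term the *cost* of the step. A *ladder of size $\ell$* is a sequence of steps $(i_0,r_0),\dots,(i_N,r_N)$ whose largest radius has order $\ell$, and in which each interval $[r,2r]$ contains $r_k$ for a bounded number of indices $k$.

Let $\lambda=(d+2)/3$. Since $d<4$, we have $d/2<\lambda<2$. To *traverse a ladder in time $h$*, give step $k$ a duration $\sigma_k$ proportional to $r_k^\lambda$, with total $h$. Then $\sigma_k\asymp h(r_k/\ell)^\lambda$, and summing geometric series gives
$$\sum_k\frac{r_k^2}{\sigma_k}\le\frac{C\ell^2}h,\qquad \sum_k\frac{\sigma_k}{r_k^2}\le Ch\ell^{-\lambda},\qquad \sum_k\sigma_kr_k^{-d/2}\le Ch\ell^{-d/2}. \tag{12}$$
We also have $sR(s)^{-\lambda}\le1$ for $s\ge1$. Finally, for every vector $v$,
$$r^{-d}\sum_{j\in B(i,5r)}v_j\le Cr^{-d/2}\Big(\sum_{j\in B(i,5r)}v_j^2\Big)^{1/2}. \tag{13}$$

**Lemma 2.** *(i) Assume only the upper bound in (9). For $s\ge2$ and $|i|\le R(s)$,*
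$$\Lambda(s)\le CF(s),\qquad u_i(s)\ge e^{-CF(s)}.$$

*(ii) Assume (9), and let $D(s)=\{i:w_i(s)>1/s\}$. There is $C_1$ such that, for large $s$ and all $\tau\le s$,*
$$\sum_{|i|>C_1R(s)-1}p_i(\tau)\le e^{-F(s)},\qquad \Lambda(s)\ge cF(s),\qquad |D(s)|\ge cR(s)^d.$$

**Proof.** Write $R,F,\Lambda,D$ for the values at time $s$. Proposition 1(iii) gives
$$\|w(s)\|_2^2\le Cs^\kappa(1+\Lambda). \tag{14}$$

(i) Let $\ell$ be the power of two in $[R,2R)$. During $[1,s]$, traverse the ladder
$$(o,1),(o,2),\dots,(o,\ell),(i,\ell),(i,\ell/2),\dots,(i,1).$$
By Lemma 1, (10) and (12)–(14),
$$-\Lambda\ge\log u_i(s)\ge-C\big(F+sR^{-d/2}\|w(s)\|_2\big)\ge-C\big(F+\sqrt{F(1+\Lambda)}\big).$$
This gives first $\Lambda\le CF$, and then the bound on $u_i$.

(ii) For $C_1$ large, the tail bound follows from part (i) and Proposition 1(iv) with $\mu=R/s$. It implies, for large $s$,
$$\sum_{|i|>C_1R}w_i(s)\le Cs^{1+\kappa}e^{-F}<1/s.$$
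Hence $D\subseteq B(o,C_1R)$, and $\sum_{i\notin D}w_i(s)\le CR^d/s=Cs^{1+\kappa}/F$. By (9) and Proposition 1(i),
$$\sum_{i\in D}w_i(s)\ge cs^{1+\kappa}. \tag{15}$$
Cauchy–Schwarz and (14) now give $|D|(1+\Lambda)\ge cs^{2+\kappa}=cR^dF$. Since $|D|\le CR^d$ and $\Lambda\le CF$, both lower bounds follow. ∎

The next lemma constructs many disjoint routes from the boundary of $D(s)$ into regions that are almost untouched.

**Lemma 3.** *Let $s$ be large and let $\ell$ be an integer in $[\sqrt s,R(s)]$. There are $M\ge c(R(s)/\ell)^{d-1}$ ladders of size $\ell$, with nondecreasing radii, such that:*

*(a) their regions $\Omega=\bigcup_kB(i_k,5r_k)$ are pairwise disjoint;*

*(b) $r_k=1$ for $k<7$, while $w_j(s)\le1/s$ on $B(i_k,5r_k)$ for $k\ge7$;*

*(c) each has a starting time $s_0\in(0,s]$ with $f_{i_0}(s_0)\ge-\Lambda(s)-C\log s$.*

**Proof.** Apply (I) to the neighborhoods of $D=D(s)$. By Lemma 2(ii), for each $n\ge1$ at least $cR^{d-1}$ nodes are at distance exactly $n$ from $D$. So at least $c\ell R^{d-1}$ nodes are at a distance in $[\ell,2\ell]$. Among them choose a maximal family with mutual distances greater than $6\ell$. By (V), it has $M\ge c(R/\ell)^{d-1}$ members.

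For each member take a shortest path $g_0,\dots,g_n$ from $D$ to it, so that $\operatorname{dist}(g_l,D)=l$. Set $l_1=0$ and, for $k\ge1$,
$$r_k=\max(1,\lfloor l_k/6\rfloor),\qquad i_k=g_{l_k},\qquad l_{k+1}=l_k+r_k.$$
Stop at the first $l_k\ge\ell/2$. We have $r_k\le r_{k+1}\le2r_k$. For $k\ge7$ we also have $l_k/12\le r_k\le l_k/6$. So the radii grow geometrically, and $B(i_k,5r_k)$ misses $D$ for $k\ge7$.

Prepend a pair $(i_0,1)$ as follows. If $y_{g_0}(0)>0$, take $i_0=g_0$ and $s_0=1$; then $u_{i_0}(1)\ge e^{-1}u_{i_0}(0)\ge c$. Otherwise $\int_0^s(Py)_{g_0}=w_{g_0}(s)>1/s$. Then some node $i_0$ within distance one of $g_0$ has $y_{i_0}(s_0)\ge s^{-2}$ at some $s_0\in(0,s]$, and so $u_{i_0}(s_0)\ge cs^{-2-\kappa}e^{-\Lambda(s)}$.

This proves (b) and (c). Finally, $\Omega\subseteq B(g_n,n+6)\subseteq B(g_n,3\ell)$, which proves (a). ∎

**Lemma 4.** *There is $C_2$ such that, for every $\varepsilon\in(0,1/4]$ and all $T\ge T_0(\varepsilon)$,*
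$$\Lambda(T)-\Lambda(T-\varepsilon T)\le C_2\,\varepsilon F(T).$$

**Proof.** Put $h=\varepsilon T$, $s=T-h$, $\Delta=\Lambda(T)-\Lambda(s)$ and $v=w(T)-w(s)$. Only constants written $C_\varepsilon$ depend on $\varepsilon$.

Apply Lemma 3 with $\ell=\lceil\varepsilon R(s)\rceil$, which exceeds $\sqrt s$ for large $T$. By (a) and Proposition 1(iii), one of the ladders satisfies
$$\sum_{j\in\Omega}v_j^2\le CT^\kappa\Delta/M.$$
Traverse it during $[s_0,s_0+h/2]$. Then make one step from its last pair to itself, ending at time $T$. The duration of this last step lies in $[h/2,T]$.

By (12), the terms $r^2/\sigma+\sigma/r^2$ contribute at most
$$C(\ell^2/h+h\ell^{-\lambda}+T/\ell^2)\le C\varepsilon F(T)+C_\varepsilon$$
to the total cost. For the remaining terms, use $w(\tau)\le w(s)$ when $\tau\le s$, and $w(\tau)\le w(s)+v$ on the interval $[s,T]$, which has length $h$. By (b), $w(s)$ contributes at most $Ch\ell^{-\lambda}+CT/s\le C_\varepsilon$. By (12) and (13), $v$ contributes at most
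$$Ch\ell^{-d/2}\Big(\frac{T^\kappa\Delta}M\Big)^{1/2}\le C\Big(\frac{h^2T^\kappa\Delta}{\ell R(s)^{d-1}}\Big)^{1/2}\le C\sqrt{\varepsilon F(T)\Delta}.$$
Combining these bounds with (c) and (10),
$$\Delta\le C_\varepsilon+C\log T+C\varepsilon F(T)+C\sqrt{\varepsilon F(T)\Delta}.$$
Since $F(T)$ is a positive power of $T$, the claim follows. ∎

**Proof of Theorem 1.** (i) Lemma 2(ii) gives the outer radius. For the inner radius, let $h$ be large, let $\eta\in(0,1)$, and set
$$K=\exp\big((1-\eta)h\,([x(h)]P-I)\big).$$
On $[\eta h,h]$ we have $x\ge x(h)$, so $u(h)\ge Ku(\eta h)$. Hence
$$e^{-\Lambda(h)}\ge u_i(\eta h)\sum_jK_{ji}.$$
If $|i|\le R(\eta h)$, Lemma 2 gives $\sum_jK_{ji}\le\exp((C\eta^{2\nu-1}-c)F(h))$. Fix $\eta$ so small that this is at most $e^{-c_2F(h)}$, with $c_2>0$. The matrix $K[x(h)]$ is symmetric, as its power series shows. Therefore
$$K_{ij}\le e^WK_{ji}\le Ce^{-c_2F(h)}\qquad\text{for all }j\text{ and all }|i|\le R(\eta h).$$

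Now take $h=\varepsilon T$ with $\varepsilon\le1/4$. On $[T-h,T]$ we have $x\le x(h)$, so $u(T)\le Ku(T-(1-\eta)h)$. For $|i|\le R(\eta\varepsilon T)$ and large $T$, Lemma 4 yields
$$p_i(T)\le Ce^{\Lambda(T)-\Lambda(T-h)-c_2F(h)}\le C\exp\big((C_2\varepsilon-c_2\varepsilon^{2\nu-1})F(T)\big).$$
Because $2\nu-1<1$, we can fix $\varepsilon$ so that the exponent is negative. Summing over the $O(R(T)^d)$ nodes concerned proves (i).

(ii) Recall that $1-x_i\asymp w_i$. It suffices to consider large $r$. The lower bound follows from (15), with $s$ chosen so that $C_1R(s)=r$. For the upper bound, choose $s$ with $c_1R(s)=r+2$. By part (i),
$$\sum_{|i|\le r}w_i(\infty)\le\|w(s)\|_1+\int_s^\infty Y(\tau)e^{-cF(\tau)}\,d\tau\le Cs^{1+\kappa}.$$
In both cases $s\asymp r^{1/\nu}$. ∎

**Remark 2 (finite networks).** Restrict the network to $B(o,L)$, moving the weight of deleted links to the diagonal. Apart from the upper bound in (V) at $o$, the proof of Theorem 1(i) at time $t$ uses only balls and sets inside $B(o,Ct^\nu)$, and uses (9) only up to time $t$. So Theorem 1(i) holds on these finite networks for $t_0\le t\le cL^{1/\nu}$. Its constants are independent of $L$ whenever those in (9) are.

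### 3.2 Proof of Theorem 2

By (9), there is $b\ge4$ such that $\int_{s/b}^sY\ge cs$ for $s\ge1$. Put $s_k=b^k$ and $v_0=w(1)$. For $k\ge1$, put
$$v_k=w(s_k)-w(s_{k-1}),\qquad \Delta_k=\Lambda(s_k)-\Lambda(s_{k-1}),\qquad L_k=1+\max_{1\le j\le k}\Delta_j.$$
By Proposition 1, $\|v_j\|_1\le Cs_j$ and $\|v_j\|_2^2\le CL_k$ for $j\le k$. The matrix $H_\sigma$ is a contraction of $\ell^2$, and its entries are at most $C\sigma^{-2}$ by (8). Therefore
$$\langle v_j,H_\sigma v_{k-1}\rangle\le C\min(L_k,\,s_js_k\sigma^{-2}),\qquad j\le k.$$

Let $k\ge2$. Apply (5) with $T=s_k$ and $s\in[s_{k-2},s_{k-1}]$. Multiply by $Y(s)$ and integrate over $s$, using $YPp=w'$. This gives
$$cs_k\Delta_k\le\sum_{j=0}^k\int_0^\infty\langle v_j,H_\sigma v_{k-1}\rangle\,d\sigma\le C\sum_{j=0}^k\sqrt{L_ks_js_k}\le Cs_k\sqrt{L_k}.$$
Hence $L_k\le C+C\sqrt{L_k}$, so the increments $\Delta_k$ are bounded. It follows that $\Lambda(s)-\Lambda(s/4)\le C$, and by Proposition 1(v),
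$$p(s)\le CH_{3s/4}\,p(s/4).$$
With (8), this proves the bound on $\|p\|_\infty$.

Let $\Psi(s)=\sum_ip_i(s)e^{c|i|/\sqrt s}$ with $c$ small. For $s\ge4$, the last display, (8) and Jensen's inequality give
$$\Psi(s)\le C\sum_jp_j(s/4)e^{c|j|/\sqrt s}\le C\sqrt{\Psi(s/4)}.$$
On $[1,4]$, $\Psi$ is bounded because $p(s)\le CH_sp(0)$. So it is bounded on $[1,\infty)$.

Finally,
$$Z(r)\le C+C\int_0^\infty\min(1,r^ds^{-d/2})\,ds\le Cr^2.$$
For large $r$ and $1\le s\le cr^2$, at least half of $p(s)$ lies in $B(o,r-1)$. Together with $w'=YPp$ and (9), this gives $Z(r)\ge cr^2$. ∎

## 4 Transient behavior under global and local feedback

We now return to the autonomous NBF-SIR model, for which (9) has to be proved.

**Theorem 3.** *Consider the global feedback model (2), with $\beta$ and $Y^*$ as in Example 1, under Assumption 1. Then:*

*(i) $Y(t)\to Y^*$. In particular, Theorem 1 (if $d<4$) or Theorem 2 (if $d\ge4$) applies with $\kappa=0$.*

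*(ii) If $d<4$, then $\int_0^t(Y^*-Y)\asymp t^{(4-d)/(d+2)}$ for large $t$.*

*(iii) The spectral radius of $[x^*]A(x^*,\mathbf 0)$ on $\ell^2$ equals $\beta(0)>\gamma$.*

**Proof.** (i) Let $\psi(Y)=1-\gamma/\beta(Y)$, so that $\psi(Y)\asymp Y^*-Y$ on $[0,Y^*]$. By Proposition 1(ii),
$$(\log Y)'=\psi(Y)-\delta,\qquad \int_0^s\psi(Y)=\Lambda(s)+\log\frac{Y(s)}{Y(0)}\le\Lambda(s)+C. \tag{16}$$

Boundedness of $Y$ alone implies $\Lambda(s)=o(s)$. For $d<4$ this follows from Lemma 2(i) with $\kappa=0$, since $d>1$. For $d\ge4$, (8) gives $\|H_\sigma Pp(0)\|_2\le C/(1+\sigma)$. Then (5) and Proposition 1(iii) give $\Lambda(s)\le C\sqrt{1+\Lambda(s)}\,\log(1+s)$.

By (16), the time average of $Y^*-Y$ tends to zero. So (9) holds with $\kappa=0$.

Next, $\delta(s)\to0$. For $d\ge4$, Theorem 2 gives $\delta\le\|w\|_1\|p\|_\infty\le C/s$. The case $d<4$ is proved in Appendix B. Thus, for each $\eta>0$ and all large $s$, the derivative $(\log Y)'$ is bounded below by a positive constant whenever $Y\le Y^*-\eta$. Hence $Y\to Y^*$.

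(ii) By (i) and (16), $\int_0^s\psi(Y)=\Lambda(s)+O(1)$. Now apply Lemma 2.

(iii) The operator $[x^*]P$ is similar to the symmetric contraction $Q=[\sqrt{x^*}]P[\sqrt{x^*}]$. For the unit vector $\varphi=\sqrt{q^{o,r}}$, (6) gives
$$\langle\varphi,Q\varphi\rangle\ge1-Cr^{-2}-Cr^{-d}Z(r).$$
By Theorems 1 and 2, the right-hand side tends to one. ∎

**Remark 3.** The argument also covers policies of the filling-the-box type. Suppose that $a\in[\gamma,\beta_0]$ with $\beta_0>\gamma$, that $Y\le Y^*$, and that $a=\beta_0$ whenever $Y<Y^*$. Then $\int_0^s(1-\gamma/a)\le\Lambda(s)+C=o(s)$, so the fraction of time spent below $Y^*$ tends to zero. Thus (9) holds with $\kappa=0$.

**Remark 4.** For $d<4$, the verification of (9) above uses only Lemma 2(i), so it also applies to the finite networks of Remark 2. On such a network with $d=2$ and $n\asymp L^2$ nodes, for fixed $\beta$, the infection reaches distances of order $L$ at a time of order $n^{2/3}$. By then it has affected a fraction of order $n^{-1/3}$ of the population.

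The next result is in the spirit of the classical spreading theorems. It concerns a model with the same matrix $A(x,\mathbf 0)$ as (2).

**Proposition 2.** *Under Assumption 1, consider the NBF-SIR model with local feedback $A_{jk}(x,y)=P_{jk}\beta(y_k)$, with $\beta$ as in Example 1. There are $\eta,\rho,C>0$ such that every ball $B(i,\rho)$ contains a node with $1-x_j>\eta$ by time $C(1+|i|)$. In particular, $Z(r)\asymp r^d$.*

**Proof.** As in Proposition 1(i), $x$ is bounded away from zero. Since $\beta(y_k)\ge\beta(1)$, we get $y_j(t+1)\ge cy_k(t)$ whenever $\operatorname{dist}(j,k)\le1$. So, for an integer $\rho$, at time $|i|+\rho$ all nodes of $B=B(i,\rho)$ have $y_j\ge e^{-C(|i|+\rho)}$.

By (6), the restriction $P_B$ has dominant eigenvalue at least $1-C\rho^{-2}$. Fix $\rho$ and $\eta$ such that
$$(1-\eta)\beta(\eta)(1-C\rho^{-2})>\gamma.$$
As long as $1-x_j\le\eta$ on $B$, we also have $y_j\le\eta$ there, and hence $\dot y_B\ge((1-\eta)\beta(\eta)P_B-\gamma I)y_B$. The average of $y_B$ against the Perron probability vector of $P_B$ then grows at least at a fixed exponential rate. It cannot exceed one, so this phase ends by time $C(1+|i|)$. The last claim follows from (V). ∎

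## 5 Conclusion

On networks satisfying Assumption 1, the prevalence that people react to changes the scaling law of the epidemic. A local response gives a linear spread and a positive density of cases. A global response strong enough to stop growth gives a plateau, a radius of order $t^{\max\{3/(d+2),\,1/2\}}$, and a vanishing density of cases.

The results give orders of magnitude for the deterministic model. We have not determined the leading constants or the true thickness of the infected annulus. Networks with unequal total contact rates or long-range links, and stochastic subpopulations, remain open.

## Appendix A. Proof of Proposition 1

In the variables $(\mathbf 1-x,y)$, the vector field is locally Lipschitz on $\ell^1\times\ell^1$. This is also true of the feedback models in Section 4. The constraints $x,y\ge\mathbf 0$ and $x+y\le\mathbf 1$ are preserved, and $\dot Y\le CY$. So the solution is unique and global. Positivity follows from connectivity.

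(i) The identity $w'=Py$ is the first equation of (1). Since $\dot x_j+\dot y_j=-\gamma y_j$, we have $\int_0^\infty y_j\,dt\le1/\gamma$. Thus $w_i\le w_i(0)+\sup a/\gamma$.

(ii) The equation $y'=([x]P-(\gamma/a)I)y$ differs from (3) by a multiple of the identity, so $y$ is proportional to $u$. Summing the coordinates of both equations gives the formulas.

(iii) Let $g(z)=z-1+e^{-z}$ and $G=\sum_ig(w_i)$. Then
$$G'=\langle\mathbf 1-x,Py\rangle=Y\Lambda'.$$
On $[0,W]$ we have $g'\ge0$ and $g''\ge e^{-W}$. Since $w$ is nondecreasing, $G(T)-G(s)\ge\frac12e^{-W}\|w(T)-w(s)\|_2^2$.

(v) Iterating the variation-of-constants formula for (3) gives a series whose $k$-th term is a time-ordered integral of $k$ factors $[x]P$. This proves nonnegativity and monotonicity. It also proves (4), with the $k$-th term corresponding to $k$ jumps. Jensen's inequality and the monotonicity of $w$ give (5).

(iv) Let $\phi$ be a bounded vector that changes by at most one along each link. For $v\ge\mathbf 0$, symmetry gives
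$$\langle v,[e^{\mu\phi}]P[e^{-\mu\phi}]v\rangle=\sum_{j,k}P_{jk}\cosh(\mu(\phi_j-\phi_k))\,v_jv_k\le(1+\mu^2)\|v\|_2^2.$$
By Gronwall's inequality, $\|[e^{\mu\phi}]H_su(0)\|_2\le e^{\mu^2s}\|[e^{\mu\phi}]u(0)\|_2$. Take $\phi_j=\min(|j|,|i|)$. Since $u(s)\le H_su(0)$, we obtain $u_i(s)\le Ce^{\mu^2s-\mu|i|}$. Finally, (V) gives $\sum_{|i|>r}e^{-\mu|i|}\le C\mu^{-d}e^{-\mu r/2}$. ∎

## Appendix B. Proof that $\delta\to0$ in Theorem 3 for $d<4$

We already know that $Y\le Y^*$ and that the time average of $Y^*-Y$ tends to zero. So Lemmas 1–3 apply with $\kappa=0$. Put $\theta=(\nu-\frac12)(d-1)/2\in(0,1)$.

**Step 1.** *For large $s$, $\Lambda(s+s^\theta)-\Lambda(s)\le C\log s$.*

Let $h=s^\theta$ and $v=w(s+h)-w(s)$, so that $\|v\|_1\le Ch$. Lemma 3 with $\ell=\lceil\sqrt s\,\rceil$ gives $M\ge ch^2$ ladders. One of them has $\sum_{j\in\Omega}v_j\le C/h$.

Follow it from its starting time with durations $r_k^2$. Stop when the ladder ends or when the time left before $s+h$ is less than $2r_k^2$. Then make one stationary step ending at $s+h$. Its duration lies in $[r_k^2/4,Cr_k^2]$.

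There are $O(\log s)$ steps. By property (b) and the choice of the ladder, each has bounded cost. Property (c) and (10) give the claim.

**Step 2.** *For large $s$, $\log Y(s)\ge-C\log s$.*

By the convergence of time averages, there is a last time $s'\in[s/2,s]$ with $Y(s')\ge Y^*/2$. On $(s',s]$ we have $\psi(Y)\ge c$. By (16) and Step 1,
$$\log\frac{Y(s)}{Y(s')}\ge c(s-s')-C\big(1+(s-s')s^{-\theta}\big)\log s\ge-C\log s.$$

**Step 3.** *Choice of a time scale.*

Let $T$ be large. Consider the intervals $[T-3h,T-h]$, where $h$ is a power of $3$ in $[T^{\theta/2},T^\theta/3]$. They have disjoint interiors, and their number has order $\log T$. By Step 1, one of them satisfies
$$\Lambda(T-h)-\Lambda(T-3h)\le C_0,$$
with $C_0$ independent of $T$. Fix this $h$, and put $s_1=T-3h$ and $J=[s_1,s_1+h]$. By (16) and Step 2, $\int_J\psi(Y)\le C\log T=o(h)$. Hence $\int_JY\ge ch$.

**Step 4.** *Survival for time $h$ implies survival for time $3h$.*

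Let $K_\sigma=\exp(\sigma([x(s_1)]P-I))\le H_\sigma$ and $U_\sigma(i)=\sum_jK_\sigma(j,i)\le1$. Suppose that $U_h(i)\ge e^{-C_0}/2$. By (8), half of this sum comes from a ball $B(i,C\sqrt h)$. So Cauchy–Schwarz gives
$$K_{2h}(i,i)\ge e^{-W}\sum_jK_h(j,i)^2\ge ch^{-d/2}.$$
The semigroup $K_\sigma$ is diagonally similar to a self-adjoint one, so $\sigma\mapsto K_\sigma(i,i)$ is log-convex. Using (8) twice,
$$Ch^{-d/2}U_{3h}(i)\ge K_{4h}(i,i)\ge\frac{K_{2h}(i,i)^3}{K_h(i,i)^2}\ge ch^{-d/2}.$$
Thus $U_{3h}(i)\ge c$.

For $s\in J$, monotonicity gives $\langle U_h,p(s)\rangle\ge e^{\Lambda(s)-\Lambda(s+h)}\ge e^{-C_0}$. So the nodes just considered carry at least $e^{-C_0}/2$ of the mass of $p(s)$. Hence $\langle U_{3h},p(s)\rangle\ge c$.

**Step 5.** *The increment $\Delta=\Lambda(T)-\Lambda(s_1)$ is bounded.*

Now let $v=w(T)-w(s_1)$. For $s\in J$, start $\xi$ from $p(s)$ and set
$$\Pi=\prod_{\tau_k\le3h}x_{\xi(\tau_k)}(s_1),\qquad S=\sum_{\tau_k\le3h}v_{\xi(\tau_k)}.$$
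Then $\Pi\le1$, and $\mathbb E\Pi\ge c$ by Step 4. By (4) and Jensen's inequality for the measure weighted by $\Pi$,
$$e^{\Lambda(s)-\Lambda(T)}\ge\mathbb E[\Pi e^{-S}]\ge c\,e^{-C\,\mathbb ES}.$$
Therefore
$$\Delta\le C+C\int_0^{3h}\langle v,H_\sigma Pp(s)\rangle\,d\sigma.$$
Multiply by $Y(s)$, integrate over $J$, and divide by $\int_JY\ge ch$. With Proposition 1(iii) and Step 3, this gives
$$\Delta\le C+C\|v\|_2\,\|w(s_1+h)-w(s_1)\|_2\le C+C\sqrt\Delta.$$
So $\Delta\le C$ and $\|v\|_2\le C$.

**Step 6.** *Conclusion.*

By Step 5, $p(T)\le CK_{3h}p(s_1)$. Also $\mathbf 1-x(T)\le\mathbf 1-x(s_1)+v$. Let $\pi_k$ be the Poisson probabilities with mean $3h$, and let $\alpha_k=\|([x(s_1)]P)^kp(s_1)\|_1$. The sequence $\alpha_k$ is nonincreasing and lies in $[0,1]$. Expanding $K_{3h}$ in powers of $[x(s_1)]P$,
$$\delta(T)\le C\sum_k\pi_k(\alpha_k-\alpha_{k+1})+C\|v\|_2\|H_{3h}p(s_1)\|_2\le Ch^{-1/2}+Ch^{-d/4}.$$
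The last inequality uses $\max_k\pi_k\le Ch^{-1/2}$ and (8). Since $h\ge T^{\theta/2}$, we conclude that $\delta(T)\to0$. ∎
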